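# Bottom-Up Hierarchies of Learning Automata in Nonstationary Environments: The Speed/Accuracy Limit and a Critical Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*— Hierarchical learning automata (LA) place their actions at the leaves of a binary tree, learn locally at each node, and pass the results upward. We determine what this design costs when the Environment changes. Call a hierarchy *bottom-up* if each node may use everything that has happened beneath it, but has no global clock and receives no messages from above. Consider any binary tree of depth $K$, any horizon $T\ge18K$, and any class of Environments that limits how often the reward probabilities move by each given amount, while allowing at least $K$ changes. We find the minimax loss per iteration up to a factor $O(K(\ln T)^{3/(K+1)})$. With $S$ switches, $K\le S<T$, it is $(S/T)^{1/(K+1)}$, whereas unrestricted learners attain the exponent $1/2$. With total variation $V$, $K+1\le V\le T$, it is $(V/T)^{1/\max\{3,K+1\}}$, so a second level leaves the exponent unchanged and a third does not. The upper bound is attained by a pursuit scheme whose learning parameter is tuned to the class. The lower bound holds for arbitrary node rules. Finally, for a fixed tree, we locate up to logarithmic factors the number of downward broadcasts that removes the cost of depth under switching. A sufficiently small multiple of $S$ does not help, while $O(S\ln^2T)$ restore the exponent $1/2$.**

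***Index Terms*— Dynamic regret, hierarchical pursuit, learning automata (LA), minimax rates, nonstationary Environments.**

## I. Introduction

A learning automaton repeatedly chooses an action and receives a Reward or a Penalty from a random Environment [2]. For problems with many actions, Yazidi et al. [3] and Omslandseter et al. [1] arrange two-action automata in a binary tree. Reward probabilities are estimated at the leaves, and every node inherits the larger estimate of its two children. The guiding principle is that local comparisons, passed upward, should add up to global learning.

The authors of [1] ask for the speed/accuracy limit of LA with many actions, and propose their hierarchical discrete pursuit automaton (HDPA) as a candidate. In their stationary experiments, the elimination scheme of [4] is faster. Their main objection to elimination is that a discarded action may be the best one, particularly when the Environment changes [1, Sec. V-F]. The case for the hierarchy thus depends on a question that their analysis leaves open: how well can a tree of local learners follow a changing Environment?

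### A. Goal of This Article

We answer this question for all *bottom-up* hierarchies. Their nodes may have unlimited memory, shared randomness, and complete knowledge of their own subtrees. A node does not know what happened elsewhere, or how much time passed between its activations.

Suppose that, for each $u$, the $T$ iterations can be cut into at most $n(u)$ intervals on which no reward probability varies by more than $u$. Here $n$ is nonincreasing, $n\ge K+1$, and $T\ge18K$. We prove that the best guaranteed loss per iteration of a bottom-up hierarchy of depth $K$ is

$$\Lambda_K(n)=\sup_{0<u\le1}\ \min\left\{u,\ \left(\frac{n(u)\,u^{K-1}}{T}\right)^{1/(K+1)}\right\},\tag{1}$$

up to a factor $O(K(\ln T)^{3/(K+1)})$. For a fixed number of actions, the corresponding quantity for unrestricted learners is $\Lambda_1(n)$, up to logarithmic factors.

In speed/accuracy terms, an unrestricted learner can hold its loss to $\epsilon$ when switches are about $\epsilon^{-2}$ iterations apart. A bottom-up hierarchy of fixed depth needs them to be about $\epsilon^{-(K+1)}$ apart. For the 512-action tree used in [1], the exponent is ten.

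### B. Organization of This Article

Section II reviews earlier work. Section III defines the model and the new scheme. Sections IV and V prove the upper and lower bounds, which meet in Theorem 6. Section VI compares bottom-up hierarchies with learners that pass information downward. Section VII concludes.

## II. Strategies for Hierarchical and Nonstationary Learning

### A. Hierarchies of LA

Hierarchical LA go back at least to Thathachar and Ramakrishnan [5]. The pursuit hierarchies of [1] and [3] were analyzed for convergence in stationary Environments.

In the analysis of [1, Sec. IV-C], a node changes its probabilities only when it is activated, using the estimates beneath it. That machine is bottom-up. Step 4 of Algorithm 1 in [1] instead updates the path to the globally leading leaf. This passes information downward, so that version lies outside the bottom-up class. Section VI shows that the distinction matters.

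### B. Tracking Without a Hierarchy

With $R$ actions and $S$ switches, an unrestricted learner attains loss $\sqrt{RS/T}$ up to logarithmic factors [6]. The square-root dependence on $T$ is necessary [7]. Under a variation budget $V$, the optimal loss is $(RV/T)^{1/3}$, again up to logarithmic factors [8].

### C. Trees of Bandit Learners

In stationary Environments with a known horizon, Kao et al. [9] attain loss $\tilde O(T^{-1/2})$ at every fixed depth without messages. Thus, depth alone does not change the minimax exponent. Particular tree-search rules can be extremely slow on deep trees [10], [11]. Methods for combining bandit learners often send importance weights downward [12], [13].

The closest work is by Hou [14], who compares a depth-$K$ tree with the best *fixed* leaf under adversarial rewards. His algorithm has total regret $O(T^{K/(K+1)})$ and sends probabilities downward in every iteration. His lower bound, $\Omega(T^{(K-1)/K})$, applies to a restricted family of time-homogeneous policies. Here, the comparison is with the *currently* best leaf, the algorithm sends nothing downward, the lower bound covers all bottom-up rules, and the exponents match.

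### D. Contributions

1. We give a bottom-up pursuit scheme with a finite-time guarantee in every Environment (Theorem 3).
2. We show that (1) is the limit for all bottom-up hierarchies, up to the factor stated above (Theorem 6).
3. For a fixed tree and switching Environments, we determine up to logarithmic factors how many downward broadcasts overcome this limit (Theorem 7).
4. We identify a critical depth up to which the hierarchy retains the exponent of unrestricted learners (Corollary 1).

### E. Roadmap

A node that must keep its loss near $\epsilon$ can give a clearly inferior child only about an $\epsilon$ share of its activations. It cannot tell whether it is itself being neglected, so these shares multiply along a path. A change at a leaf can then go unnoticed for $\epsilon^{-K}$ iterations. Balancing $S\epsilon^{-K}$ against $\epsilon T$ suggests the switching rate.

For the upper bound, each node uses the inverse-gap weighting of Abe and Long [15]. Foster and Rakhlin [16] bounded the regret of that rule by squared estimation errors. We show that nesting it $K$ times replaces the square by the $(K+1)$th power. The leaf estimator compares averages over several scales, in the spirit of Lepski's method [17]. The critical depth parallels the familiar change of regime in nonparametric estimation under $L^p$ loss.

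For the lower bound, we use a chain of graded decoys, as in [10] and [14], followed by a hidden improvement, as in [7]. The difficulty is that nodes may coordinate their exploration. A parent can, for example, hold a child just before that child is due to explore. We handle all such strategies at once by a counting argument.

## III. Description of the Model and the Scheme

### A. Structure of a Hierarchy

Fix a rooted tree in which every internal node has two children. Its $R$ leaves are the actions. The deepest leaf has depth $K\ge1$, so $R\le2^K$.

An *Environment* is an array $d_i(t)\in[0,1]$, indexed by leaves $i$ and iterations $1\le t\le T$, and chosen before play begins. In iteration $t$, the root selects a child, that child selects one of its own, and so on until a leaf $i(t)$ is reached. The nodes on this path, including the leaf, are *activated*. Given the past and this choice, the response is $X(t)=1$ (Reward) with probability $d_{i(t)}(t)$, and $X(t)=0$ otherwise.

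The *regret* of iteration $t$ is $\max_i d_i(t)-d_{i(t)}(t)$, and

$$\operatorname{Loss}=\frac1T\,E\sum_{t=1}^T\Big(\max_i d_i(t)-d_{i(t)}(t)\Big).$$

The *record* of a node is the ordered list, without time stamps, of the pairs $(i(t),X(t))$ from its earlier activations. All randomization comes from a seed that is available to every node and independent of the randomness in the responses.

*Definition 1:* A hierarchy is *bottom-up* if each node's choice is a function of the seed and its record.

These functions may depend on the node, the tree, $T$, and the class of Environments. A node's record determines the records of its descendants, so upward communication is unlimited. The root's record is the complete history.

*Definition 2:* In a *hierarchy with broadcasts*, the root may, before any iteration, send the complete history to all nodes. It decides using the seed and that history. Each node's choice is a function of the seed, its record, and the latest broadcast.

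A broadcast can replace any downward message, since the root can compute whatever any node knows. Broadcasting before every iteration gives an unrestricted learner.

### B. Measuring Nonstationarity

For $0<u\le1$, let $N(u)$ be the least number of intervals into which $\{1,\dots,T\}$ can be cut so that, on each interval, every $d_i$ has range at most $u$. For a nonincreasing function $n:(0,1]\to[1,\infty)$, let $\mathcal E(n)$ consist of the Environments with $N(u)\le n(u)$ for all $u$. There are two standard examples.

1. *Switching:* The vector $d(t)$ changes at most $S$ times. This is exactly $\mathcal E(n)$ with $n\equiv S+1$.
2. *Bounded variation:* $\sum_{t<T}\max_i|d_i(t+1)-d_i(t)|\le V$. Starting a new interval whenever the accumulated variation exceeds $u$ gives $N(u)\le1+V/u$.

Two consequences of (1) will be used repeatedly:

$$\Lambda_K(n)\ge T^{-1/2},\qquad\text{and}\qquad \frac{n(u)u^{K-1}}{T}\le\Lambda_K(n)^{K+1}\ \text{ whenever }u>\Lambda_K(n).\tag{2}$$

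The first follows by taking $u=1$. For the second, the minimum in (1) is smaller than $u$, so it equals its second argument.

### C. Concept of the Scheme

The *hierarchical inverse-gap pursuit automaton* (HIPA) retains the leaf estimates and inherited maxima of [1]. Its nodes choose their trailing child with a probability determined by the gap between the two estimates. Its leaves revise their estimates when a recent block of responses contradicts them.

*Parameters:*

1. $\epsilon\in(0,1]$ is the learning parameter.
2. $L=\lceil\ln(RT)\rceil$.
3. $u_j=2^{-j}$ and $b_j=L4^j$ are the precision and the block length at scale $j$.
4. $J$ is the least integer with $6u_J\le\epsilon$. Thus, $J\ge3$ and $u_J>\epsilon/12$.

For each $j\in\{1,\dots,J\}$, every leaf divides its own responses into consecutive blocks of $b_j$ responses.

**Algorithm 1: The HIPA**

Set all estimates $\hat d$ to $1/2$. In each iteration:

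1. Start at the root. At each internal node, let $\Delta$ be the absolute difference between the estimates of its children. Select the child with the smaller estimate with probability
$$\frac{\epsilon}{2(\epsilon+K\Delta)},$$
and otherwise select the other child.
2. Play the leaf $i$ that is reached.
3. For each scale $j$ at which this response completes a block, in increasing order of $j$, perform a *check*. Let $A$ be the block's average. If $|\hat d_i-A|>4u_j$, *reset* $\hat d_i$ to $A$.
4. Moving up the activated path, set each internal node's estimate to the larger estimate of its children.

The HIPA is bottom-up. With running block sums, it takes $O(K+J)$ operations per iteration.

## IV. Proof of the Upper Bound

We first bound the regret of one iteration by estimation errors. We then count large errors and combine the two results.

### A. Exploration Property

Fix an iteration and the current estimates. Let $p_i$ be the probability of reaching leaf $i$, and put

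$$g_i=\max_k\hat d_k-\hat d_i,\qquad e_i=|\hat d_i-d_i|,\qquad \tilde e_i=e_i\mathbf 1\{e_i>\epsilon\}.$$

**Theorem 1:** For any leaf estimates and reward probabilities, the HIPA satisfies

$$\max_i d_i-\sum_i p_id_i\le\frac52\epsilon+\frac{2^K+1}{\epsilon^K}\sum_i p_i\tilde e_i^{\,K+1}.$$

*Proof:* Assign to each edge the *drop* $\delta=\hat d_{\rm parent}-\hat d_{\rm child}\ge0$. The drops along the path to $i$ sum to $g_i$. At any node, the expected drop is

$$\frac{\epsilon\Delta}{2(\epsilon+K\Delta)}\le\frac{\epsilon}{2K}.$$

Hence, $\sum_ip_ig_i\le\epsilon/2$.

An edge with drop $\delta$ is selected with probability at least $\frac12(1+K\delta/\epsilon)^{-1}$. Pad the drops on the path to $i$ with zeros to obtain $\delta_1,\dots,\delta_K$. The arithmetic–geometric mean inequality gives

$$p_i\ge2^{-K}\prod_{k=1}^K\Big(1+\frac{K\delta_k}{\epsilon}\Big)^{-1}\ge\left(\frac{\epsilon}{2(\epsilon+g_i)}\right)^K.\tag{3}$$

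Let $z$ be an optimal leaf. Then

$$d_z-\sum_ip_id_i\le(e_z-g_z)+\sum_ip_ig_i+\sum_ip_ie_i.\tag{4}$$

If $e_z-g_z>\epsilon$, then $\tilde e_z=e_z$, and (3) gives $p_z\ge(\epsilon/(2e_z))^K$. Thus, in every case,

$$e_z-g_z\le\epsilon+(2/\epsilon)^Kp_z\tilde e_z^{\,K+1}.$$

Also, $e_i\le\epsilon+\epsilon^{-K}\tilde e_i^{\,K+1}$ for each $i$. Substituting these bounds in (4) proves the theorem. ■

### B. Tracking Property

Call a completed block of scale $j$ *accurate* if its average response is within $u_j$ of the average reward probability at the times of its samples. Let $\mathcal G_t$ be the event that all blocks completed before iteration $t$ are accurate.

Whether a response belongs to a given block is determined before that response is drawn. By the Azuma–Hoeffding inequality, a given block is completed and inaccurate with probability at most $2\exp(-2b_ju_j^2)=2e^{-2L}$. Each leaf has at most $\sum_jT/b_j\le T$ possible blocks. Therefore,

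$$\Pr\{\mathcal G_{T+1}\text{ fails}\}\le2RTe^{-2L}\le1/T.\tag{5}$$

Write $e_i(t)$ and $\tilde e_i(t)$ for the errors at the start of iteration $t$.

**Theorem 2:** Whatever rule selects the leaves, the estimator in Step 3 satisfies, on every sample path and for every $q\ge2$,

$$\sum_{t=1}^T\mathbf 1\{\mathcal G_t\}\,\tilde e_{i(t)}(t)^q\le3\cdot12^qRJL\sum_{j=1}^Ju_j^{q-2}N(u_j).\tag{6}$$

If the Environment has at most $S$ switches and $\mathcal G_{T+1}$ holds, there are at most $2RJ^2(S+1)$ resets.

*Proof:* Only iterations for which $\mathcal G_t$ holds matter, so all checks considered below use accurate blocks.

Fix a leaf $i$, a scale $j$, and one interval $I$ of a partition attaining $N(u_j)$. On $I$, the values of $d_i$ lie in a segment $Q$ of length at most $u_j$. Call a check made during $I$ *clean* if its whole block was sampled during $I$. At most $J$ checks of this leaf during $I$ are unclean, one for each scale. In a clean check of scale $k$, the average $A$ is within $u_k$ of $Q$.

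Call the estimate *settled* if it is within $5u_j$ of $Q$. A clean check of scale $j$ always leaves it settled. Moreover, no clean check unsettles it:

1. At a scale $k\ge j$, a reset puts it within $u_k\le u_j$ of $Q$.
2. At a scale $k<j$, a settled estimate satisfies $|\hat d_i-A|\le6u_j+u_k\le4u_k$, so there is no reset.

Any $2b_j$ consecutive samples contain a complete block of scale $j$. Thus, a sample taken with an unsettled estimate is among the first $2b_j$ samples after the start of $I$ or after an unclean check. There are at most $2(J+1)b_j\le3Jb_j$ such samples. A settled estimate has error at most $6u_j$. Summing over leaves and intervals gives

$$\#\{t:\mathcal G_t\text{ holds and }e_{i(t)}(t)>6u_j\}\le3RJL\,u_j^{-2}N(u_j).$$

Every error in $(\epsilon,1]$ lies in $(6u_j,12u_j]$ for some $j\le J$. This proves (6).

For the second claim, take an interval on which $d_i$ is constant. A reset at a clean check of scale $j$ leaves an error of at most $u_j$. While that estimate is held, a clean check of scale $k\le j$ finds $|\hat d_i-A|\le2u_k$ and does not reset it. Hence, as long as no unclean check occurs, successive resets have strictly increasing scales. The leaf has at most $J+(J+1)J\le2J^2$ resets in this interval. Sum over the $R$ leaves and at most $S+1$ intervals. ■

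### C. Loss of the HIPA

**Theorem 3:** In every Environment, the HIPA satisfies

$$\operatorname{Loss}\le\frac52\epsilon+\frac1T+\frac{60^{K+1}JL}{\epsilon^K\,T}\sum_{j=1}^Ju_j^{K-1}N(u_j).\tag{7}$$

*Proof:* By (5), iterations for which $\mathcal G_t$ fails contribute at most $1/T$ to the loss. The event $\mathcal G_t$ is determined before iteration $t$. Given the earlier choices and responses, the expectation of $\tilde e_{i(t)}(t)^{K+1}$ is $\sum_ip_i\tilde e_i(t)^{K+1}$. Apply Theorem 1 on $\mathcal G_t$, sum over $t$, and use (6) with $q=K+1$. Since $R\le2^K$, the resulting constant satisfies

$$3(2^K+1)R\cdot12^{K+1}\le\tfrac98\,48^{K+1}\le60^{K+1}.\qquad■$$

## V. Proof of the Speed/Accuracy Limit

We construct a random Environment made of independent cycles and show that each cycle is costly, whatever happened before it. We allow broadcasts throughout, since Section VI needs that generality.

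### A. Staircase Environment

Fix $u\in(0,1]$ and an integer $\ell\ge u^{-2}$. Put

$$\theta=(\ell u^2)^{-1/(K+1)},\qquad W=\lceil\theta\ell\rceil,\qquad\gamma=\frac{u}{8K},\qquad B=\frac{\theta K\ell}{256e}.$$

Since $\theta\le1$ and $\theta\ell\ge\theta^{K+1}\ell=u^{-2}\ge1$, we have

$$u^{-2}\le W\le\min\{\ell,\,2\theta\ell\}.\tag{8}$$

Choose a leaf $z$ of depth $K$. Let $w_0=z,w_1,\dots,w_K$ be the path from $z$ to the root. For $1\le j\le K$, choose a *decoy* leaf $a_j$ in the subtree of $w_j$ but outside the subtree of $w_{j-1}$.

A *cycle* has $9K\ell$ iterations. Every leaf has reward probability $1/4$, except as follows.

1. The cycle begins with phases $1,\dots,K$. From the start of phase $j$ to the end of the cycle, $a_j$ has reward probability $1/4+u/8+j\gamma$.
2. Each of these phases ends after each of its iterations with probability $1/\ell$, independently. Their lengths $\tau_1,\dots,\tau_K$ are thus independent geometric variables with mean $\ell$.
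3. Phase $K+1$ fills the rest of the cycle. An independent fair bit $\xi$ governs it. If $\xi=0$, nothing changes. If $\xi=1$, the leaf $z$ has reward probability $1/4+u/2$ in this phase.

If the phases overrun the cycle, the schedule is cut off. Let $F$ be the event $\sum_j\tau_j\le8K\ell$. Markov's inequality gives $\Pr\{F\}\ge7/8$. On $F$, the first $W$ iterations of phase $K+1$ fit in the cycle. Call them the *window*, and let $Y$ count the plays of $z$ in it.

Generate the responses from independent uniform variables $U_{i,s}$. The $s$th play of leaf $i$ in the cycle is rewarded exactly when $U_{i,s}$ is at most its current reward probability. Let $G$ be the total regret of the cycle, and let $M$ be the number of its iterations that are preceded by a broadcast.

### B. Counting Property

Fix the seed, the history before the cycle, all the $U_{i,s}$, and $\xi=0$. The run of the cycle is now determined by $\tau=(\tau_1,\dots,\tau_K)$. Call $\tau$ *regular* if:

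1. $F$ holds, $M=0$, and $G\le\gamma B$;
2. for every $j\le K$, the last iteration of phase $j$ activates $w_j$.

**Theorem 4:** Every hierarchy with broadcasts satisfies

$$\sum_{\tau\text{ regular}}Y(\tau)\le W(eB/K)^K.$$

*Proof:* The left side counts the pairs $(\tau,t)$ for which $\tau$ is regular and $t$ is an iteration of the window that plays $z$. Encode such a pair by $(m_1,\dots,m_{K+1})$, where $m_j$ is the number of activations of $w_{j-1}$ from the start of phase $j$ through iteration $t$. We bound the number of codes, and then show that distinct pairs have distinct codes.

*Number of codes.* Iteration $t$ activates every $w_j$, so all the $m_j$ are positive. Also, $m_{K+1}\le W$.

Consider an iteration no later than $t$. Suppose that $j$ decoys have been raised, and that $k$ is the least index for which $w_k$ is activated. This iteration contributes $(j-k)^+$ to $m_1+\dots+m_K$. The leaf played lies in the subtree of $w_k$, so its reward probability is at most $1/4+u/8+k\gamma$. The regret of the iteration is therefore at least $(j-k)^+\gamma$. It follows that

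$$m_1+\dots+m_K\le G/\gamma\le B.$$

Hence, there are at most $W\binom{\lfloor B\rfloor}{K}\le W(eB/K)^K$ codes.

*Injectivity.* Suppose that $(\tau,t)$ and $(\tau',t')$ have the same code. We prove $\tau_j=\tau'_j$ by induction on $j$. Assume that the earlier lengths agree, so that the two runs coincide until phase $j$ starts.

From that moment, the reward probabilities in the subtree of $w_j$ are constant and equal in both runs, because all later decoys lie outside it. Neither run has a broadcast. Every choice in this subtree thus depends only on fixed data and on earlier activations of $w_j$. By induction on $s$, the $s$th activation of $w_j$, counted from the start of phase $j$, reaches the same leaf and gets the same response in both runs, whenever both have such an activation in the cycle.

Iteration $t$ is the activation at which $w_j$ selects $w_{j-1}$ for the $m_j$th time, and the same holds for $t'$ in the second run. They therefore have the same position, say $H$, in this common sequence. Exactly $m_{j+1}$ of these first $H$ activations come after phase $j$. So, in both runs, phase $j$ contains $H-m_{j+1}$ activations of $w_j$.

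Suppose that $\tau_j<\tau'_j$. The runs agree during the first $\tau_j$ iterations of the phase. By regularity, the second run activates $w_j$ again in the last iteration of its phase. It then has more activations of $w_j$ in phase $j$, a contradiction. By symmetry, $\tau_j=\tau'_j$.

Thus, $\tau=\tau'$. Finally, $m_{K+1}$ is the position of the iteration in the window, so $t=t'$. ■

### C. Cost of One Cycle

Put $r=\gamma B/16=u\theta\ell/(2^{15}e)$.

**Theorem 5:** Conditionally on the seed and on everything before the cycle,

$$E[G+16rM]\ge r/2.$$

*Proof:* Subscripts $0$ and $1$ denote further conditioning on the value of $\xi$. If $E_0[G+16rM]\ge r$, we are done. Assume otherwise. We show that $E_1[G]\ge r$.

Under $\xi=0$, the event $F$ fails with probability at most $1/8$. By Markov's inequality, each of the events $M\ge1$ and $G>\gamma B$ has probability at most $1/16$.

In phase $j\le K$, all leaves outside the subtree of $w_j$ have reward probability $1/4$. An iteration of that phase that does not activate $w_j$ thus has regret at least $u/8$. The expected number of such iterations in the cycle is at most $8r/u$. Each ends its phase with conditional probability $1/\ell$. The probability that some phase ends with one of them is therefore at most $8r/(u\ell)\le1/16$. Altogether,

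$$\Pr\nolimits_0\{\tau\text{ is regular}\}\ge11/16.$$

The vector $\tau$ is independent of the $U_{i,s}$, and each of its values has probability at most $\ell^{-K}$. Theorem 4 and (8) give

$$E_0\big[Y\mathbf 1\{\tau\text{ is regular}\}\big]\le W\Big(\frac{\theta}{256}\Big)^K\le\frac{\ell\theta^{K+1}}{128}=\frac1{128u^2}.$$

Let $y=1/(16u^2)$. Another application of Markov's inequality yields

$$\Pr\nolimits_0\{F,\ Y\le y\}\ge\frac{11}{16}-\frac18>\frac12.$$

Whether $z$ is selected for a $(\lfloor y\rfloor+1)$th time in the window is decided before the response to that selection is seen. The event $\{F,\,Y\le y\}$ is thus a function of the first $\lfloor y\rfloor$ potential responses of $z$ in phase $K+1$, together with independent variables whose law does not depend on $\xi$.

The relative entropy of Bernoulli$(p)$ with respect to Bernoulli$(p')$ is at most $(p-p')^2/(p'(1-p'))$. The relative entropy between the two laws of those responses is therefore at most

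$$y\,\frac{(u/2)^2}{3/16}=\frac1{12}.$$

Pinsker's inequality now gives

$$\Pr\nolimits_1\{F,\ Y\le y\}\ge\frac12-\sqrt{1/24}>\frac14.$$

On this event, at least $W-y\ge W/2$ iterations of the window miss $z$. When $\xi=1$, each has regret at least $u/4$. Hence, $E_1[G]\ge Wu/32\ge r$. ■

### D. The Limit

**Theorem 6:** There is an absolute constant $c>0$ with the following property. Take any binary tree of depth $K\ge1$, any $T\ge18K$, and any nonincreasing $n:(0,1]\to[K+1,\infty)$. Then

$$\frac cK\,\Lambda_K(n)\ \le\ \inf_{\text{bottom-up}}\ \sup_{\mathcal E(n)}\operatorname{Loss}\ \le\ 720\,(\ln T)^{3/(K+1)}\Lambda_K(n).$$

*Proof:* Write $\Lambda=\Lambda_K(n)$.

*Upper bound.* Set $\epsilon=60L^{3/(K+1)}\Lambda$. If $\epsilon>1$, every hierarchy has loss less than $\epsilon$. Otherwise, use the HIPA.

For $j\le J$, we have $u_j>\epsilon/12>\Lambda$. By (2), this gives $2^J\le\sqrt T$, so $J\le L$. It also gives $u_j^{K-1}N(u_j)/T\le\Lambda^{K+1}$. The last term of (7) is then at most $\epsilon$. Since $1/T\le\epsilon/2$, the loss is at most $4\epsilon$. The stated bound follows from $L\le(K+1)\ln T$ and $(K+1)^{3/(K+1)}\le3$.

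*Lower bound.* First take $u\in(0,1]$ with $u^2\ge18K/T$. Put

$$\nu=n(u),\qquad\ell=\left\lceil\max\Big\{\frac{T}{18\nu},\,u^{-2}\Big\}\right\rceil,\qquad m=\min\left\{\Big\lfloor\frac{\nu}{K+1}\Big\rfloor,\Big\lfloor\frac{T}{9K\ell}\Big\rfloor\right\}.$$

The ceiling at most doubles its argument, so $9K\ell\le T$ and $m\ge1$. Each floor is at least half its argument, so $m\ell\ge T/(72K)$.

Run $m$ independent cycles, and then freeze the reward probabilities until time $T$. Every resulting Environment has at most $(K+1)m\le n(u)$ constant pieces, and all its values lie in $[1/4,1/4+u/2]$. It belongs to $\mathcal E(n)$, because $N(u')\le n(u)\le n(u')$ for $u'\le u$, while $N(u')=1$ for $u'>u$.

Summing Theorem 5 over the cycles gives

$$E[\text{total regret}]\ge r\Big(\frac m2-16\,E[\text{number of broadcasts}]\Big).\tag{9}$$

A bottom-up hierarchy makes no broadcasts. The Environment was drawn independently of the play, so some fixed Environment in $\mathcal E(n)$ has

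$$\operatorname{Loss}\ge\frac{mr}{2T}\ge\frac{u\theta}{72\cdot2^{16}eK}.$$

By the choice of $\ell$,

$$u\theta=\Big(\frac{u^{K-1}}{\ell}\Big)^{1/(K+1)}\ge\frac12\min\left\{u,\Big(\frac{n(u)u^{K-1}}{T}\Big)^{1/(K+1)}\right\}.$$

It remains to consider $u^2<18K/T$. The corresponding terms of (1) are at most $5\sqrt{K/T}$. The value $u=1$ is covered above, and its term is at least $\sqrt{K/T}$. Omitting the small values of $u$ thus reduces the supremum by a factor of at most five. ■

## VI. Comparison With Other Learners

### A. Passing Information Downward

**Theorem 7:** Let $T\ge18K$.

1. There is an absolute constant $c'>0$ such that the following holds for $K\le S<T$. If a hierarchy makes at most $c'S/K$ broadcasts in expectation in every Environment with at most $S$ switches, then in one such Environment
$$\operatorname{Loss}\ge\frac{c'}{K}\Big(\frac ST\Big)^{1/(K+1)}.$$
2. For every nonincreasing $n\ge1$, some hierarchy with broadcasts has loss at most $130RL^{3/2}\Lambda_1(n)$ throughout $\mathcal E(n)$. When $n\equiv S+1\le T$, its loss is at most $130R\sqrt{L^3(S+1)/T}$, and it makes at most $2RL^2(S+1)+1$ broadcasts in expectation.

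*Proof:* For the first claim, use the construction of Theorem 6 with $u=1$ and $\nu=S+1$. Here $\ell\le2T/\nu$, so $m\ge\nu/(36K)$. If $c'\le1/2304$, the expected number of broadcasts is at most $m/64$. The right side of (9) is then at least $mr/4$. The rest of that proof applies with its constant halved.

For the second claim, set $\epsilon=26RL^{3/2}\Lambda_1(n)$. If $\epsilon>1$, any hierarchy that never broadcasts suffices. Otherwise, use the leaf estimator of Algorithm 1, and broadcast after every iteration containing a reset. All nodes then know all current estimates.

Give leaf $i$ the probability $\epsilon/(R(\epsilon+g_i))$, and add the remaining probability to a leaf with $g_i=0$. This is the flat rule of [15] and [16]. The nodes realize it by selecting each child in proportion to the total probability beneath it.

We have $\sum_ip_ig_i\le\epsilon$. If $e_z-g_z>\epsilon$, then $p_z\ge\epsilon/(Re_z)$. Also, $e_i\le\epsilon+\tilde e_i^{\,2}/\epsilon$. Thus, (4) bounds the expected regret of an iteration by

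$$3\epsilon+\frac{R+1}{\epsilon}\sum_ip_i\tilde e_i^{\,2}.$$

As before, $u_j>\Lambda_1(n)$ for $j\le J$, and $J\le L$. Use (5), then (6) with $q=2$, and then (2) with $K=1$, to obtain

$$\operatorname{Loss}\le3\epsilon+\frac1T+\frac{648R^2L^3\Lambda_1(n)^2}{\epsilon}\le5\epsilon.$$

If $n\equiv S+1\le T$, then $\Lambda_1(n)=\sqrt{(S+1)/T}$. Theorem 2 bounds the broadcasts by $2RL^2(S+1)$ on $\mathcal G_{T+1}$. By (5), the complementary event adds at most one to their expectation. ■

The rate $\Lambda_1(n)$ is also necessary for unrestricted learners when $n\ge2$ and $T\ge18$. On a tree with two leaves, Definition 1 is no restriction, so Theorem 6 gives the lower bound $c\Lambda_1(n)$. Adding actions with reward probability zero cannot help. A two-action learner can imitate the larger learner by playing arbitrarily, and reporting a Penalty to it, whenever it selects an added action.

### B. Critical Depth

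**Corollary 1:** Let $T\ge18K$, $\alpha\ge0$, and $(K+1)/T\le\sigma\le1$. For $n(u)=\sigma Tu^{-\alpha}$, the minimax loss of bottom-up hierarchies is

$$\sigma^{1/\max\{K+1,\ \alpha+2\}},$$

within the factors of Theorem 6. For a fixed tree, this exponent equals that of unrestricted learners if and only if $K\le\alpha+1$.

Likewise, for Environments of total variation at most $V$, where $K+1\le V\le T$, the minimax loss is $(V/T)^{1/\max\{3,K+1\}}$, within those factors and an absolute constant.

*Proof:* The second argument of the minimum in (1) is $(\sigma u^{K-1-\alpha})^{1/(K+1)}$. If $K-1\ge\alpha$, it is nondecreasing in $u$, and the supremum is attained at $u=1$. Otherwise, it is decreasing, and the two arguments meet at $u=\sigma^{1/(\alpha+2)}$. This evaluates $\Lambda_K(n)$. In particular, $\Lambda_1(n)=\sigma^{1/(\alpha+2)}$, which is the unrestricted rate by Section VI-A.

For total variation, the upper bound follows from $N(u)\le2V/u$ and $\Lambda_K(2n)\le\sqrt2\,\Lambda_K(n)$. For the lower bound, use $n(u)=V/u$ in Theorem 6. The Environments constructed at scale $u$ have at most $V/u$ changes, each of size at most $u/2$. Their variation is therefore at most $V$. ■

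Table I lists some cases. A larger exponent means a smaller loss.

**TABLE I. Exponent of $\sigma$ in the minimax loss**

| Class | Unrestricted | $K=2$ | $K=3$ | $K=4$ | $K=9$ |
|---|---|---|---|---|---|
| $\alpha=0$ (switching) | 1/2 | 1/3 | 1/4 | 1/5 | 1/10 |
| $\alpha=1$ (also bounded variation) | 1/3 | 1/3 | 1/4 | 1/5 | 1/10 |
| $\alpha=2$ | 1/4 | 1/4 | 1/4 | 1/5 | 1/10 |

### C. Large Numbers of Actions

The constants in Theorem 6 are absolute, so the tree may grow with $T$. Take a complete tree with $R=2^K$ leaves. Suppose that $T\ge18K$, $S\ge K$, and $T/(S+1)=R^s$ for a fixed $s>1$. Every bottom-up hierarchy then has worst-case loss at least

$$\frac cK\,2^{-sK/(K+1)}\ge\frac{c\,2^{-s}}{\log_2R}.$$

The unrestricted learner of [6] has loss $O(R^{(1-s)/2}\sqrt{\ln(RT)})$. Thus, for horizons polynomial in $R$, the unrestricted loss falls polynomially in $R$, while the bottom-up loss falls at most logarithmically.

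## VII. Conclusion

For the nonstationary classes of Theorem 6, formula (1) gives the speed/accuracy limit of bottom-up hierarchies up to a factor $O(K(\ln T)^{3/(K+1)})$. Passing a single maximum estimate upward, as in [1] and [3], suffices to reach this limit. In switching Environments on a fixed tree, overcoming it takes roughly one downward broadcast per switch, up to logarithmic factors.

Three questions remain open here. The bounds differ by the factor just stated. The HIPA's learning parameter is tuned to the class, whereas unrestricted learners can adapt to an unknown number of switches [18]. Finally, the lower bound uses at least $K$ switches, and so does not determine the rate with fewer, or convergence times in stationary Environments.
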